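# Justifiable Exceptions in Contextual Hierarchies: the Exact Size of Symmetric One-to-One Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the datalog translation of simple Contextualized Knowledge Repositories (sCKRs) by Bozzato, Serafini and Eiter [1], whose answer sets correspond one-to-one to the justified sets of exceptions. Its test environments give a grounding of size $O(n^9)$ for an sCKR of size $n$. We prove, without complexity assumptions, that this is optimal among ground normal programs with weak constraints that respect the symmetries of the sCKR and represent each justified set $2^{o(n)}$ times. For a bounded number of contexts the optimal exponent is 7. If either restriction on the programs is dropped, size $O(n^{8.7})$ suffices. If only the profile-preferred sets of a ranked hierarchy must be represented, the optimal size is $\Theta(n^5)$ and no tests are needed.

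## 1 sCKR syntax and semantics

We use the $\mathcal{SROIQ}$-RLD normal form of [1], with unique names and exceptions on named individuals. An sCKR $\mathfrak K$ consists of a finite poset of contexts and a knowledge base for each context. Table 1 lists the axioms and their ground Horn clauses at a context $c$. Every axiom $\alpha$ without *eval* may also be stated in the defeasible form $\mathrm D(\alpha)$. The concept $\bot$ may occur on right-hand sides, and $\top$ only as a filler.

An axiom stated in several contexts counts as several axioms. The *size* $n$ of $\mathfrak K$ is the number of its axioms and names (individuals, concepts, roles and contexts).

**Table 1.** Instances $\alpha(\mathbf e)$ and their clauses. Unlabelled atoms belong to $c$.

| Axiom $\alpha$ | $\mathbf e$ | Clauses |
|---|---|---|
| $A(a)$; $R(a,b)$ | – | $\to A(a)$; $\to R(a,b)$ |
| $\neg A(a)$; $\neg R(a,b)$ | – | $A(a)\to\bot$; $R(a,b)\to\bot$ |
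| $A\sqsubseteq A'$ | $x$ | $A(x)\to A'(x)$ |
| $A_1\sqcap A_2\sqsubseteq A'$ | $x$ | $A_1(x),A_2(x)\to A'(x)$ |
| $\exists R.A\sqsubseteq A'$ | $x$ | $R(x,y),A(y)\to A'(x)$, for each $y$ |
| $A\sqsubseteq\exists R.\{a\}$ | $x$ | $A(x)\to R(x,a)$ |
| $A\sqsubseteq\forall R.A'$ | $x,y$ | $A(x),R(x,y)\to A'(y)$ |
| $A\sqsubseteq{\leqslant}1R.\top$ | $x,y,z$ | $A(x),R(x,y),R(x,z)\to\bot$, if $y\ne z$ |
| $R\sqsubseteq S$ | $x,y$ | $R(x,y)\to S(x,y)$ |
| $R\circ S\sqsubseteq T$ | $x,y,z$ | $R(x,y),S(y,z)\to T(x,z)$ |
| $\mathrm{Dis}(R,S)$ | $x,y$ | $R(x,y),S(x,y)\to\bot$ |
| $\mathrm{Inv}(R,S)$ | $x,y$ | $R(x,y)\to S(y,x)$ and its converse |
| $\mathrm{Irr}(R)$ | $x$ | $R(x,x)\to\bot$ |
| $\mathit{eval}(A,c')\sqsubseteq A'$ | $x$ | $c'{:}A(x)\to A'(x)$ |
| $\mathit{eval}(R,c')\sqsubseteq S$ | $x,y$ | $c'{:}R(x,y)\to S(x,y)$ |

An axiom applies in its own context and in all contexts below it. An *exception* (clashing assumption) is a triple $\delta=(c,\alpha,\mathbf e)$ with $\mathrm D(\alpha)$ stated strictly above $c$. A *CAS-model* for a set $\chi$ of exceptions satisfies all applicable instances outside $\chi$.

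The set $\chi$ is *consistent* if it has a CAS-model. It is *justified* if, in addition, every $(c,\alpha,\mathbf e)\in\chi$ has a clashing set that holds at $c$ in all CAS-models for $\chi$. Here a clashing set is a satisfiable set of assertions that contradicts $\alpha(\mathbf e)$.

In a ranked hierarchy, let $l(\delta)$ be the level of the context that states the axiom of $\delta$, with roots at level 0. The *profile* $(l_d,\dots,l_0)$ of $\chi$ counts its exceptions at each level. The justified sets with lexicographically least profile are *preferred*; they determine the CKR-models.

Let $\mathrm{Hn}(\chi)$ consist of the clauses of all applicable instances outside $\chi$. Let $M_\chi$ be its least model, where $\bot$ is treated as an atom. There are $O(n^4)$ atoms and $O(n^5)$ clauses. With a bounded number of contexts, there are $O(n^3)$ atoms and $O(n^4)$ clauses.

On named individuals, the CAS-models for $\chi$ are exactly the models of $\mathrm{Hn}(\chi)$ that omit $\bot$. Hence $\chi$ is consistent iff $\bot\notin M_\chi$. The following lemma restates the principle behind the tests of [2].

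**Lemma 1.** *For consistent $\chi$, the following are equivalent:*

1. *$\chi$ is justified;*
2. *no proper subset of $\chi$ is consistent;*
3. *every $\delta\in\chi$ has a clause $B\to h$ such that $B\subseteq M_\chi$ and $\mathrm{Hn}(\chi)\cup\{h\}$ derives $\bot$.*

*Proof.* (1⇒2) A CAS-model for $\chi\setminus\{\delta\}$ is a CAS-model for $\chi$ that satisfies the instance $\delta$. It therefore falsifies every clashing set for $\delta$.

(2⇒3) The model $M_\chi$ violates some clause $B\to h$ of $\delta$. By Table 1, every superset of $B\cup\{h\}$ satisfies all clauses of $\delta$. If $\mathrm{Hn}(\chi)\cup\{h\}$ did not derive $\bot$, then $\chi\setminus\{\delta\}$ would be consistent.

(3⇒1) Take $B$ as the clashing set, together with $\neg h$ if $h\neq\bot$. ∎

## 2 Reasoning and translation size

A *program* is a finite collection of ground normal rules, constraints and weak constraints; we call all three *rules*. Its *size* is the number of rules plus the number of atom occurrences. Without weak constraints, every answer set is optimal.

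For an answer set $S$, put $\chi(S)=\{\delta\mid\mathtt{ovr}(\delta)\in S\}$. We use three notions for a program $P$.

- $P$ *represents* the family of sets $\chi(S)$, where $S$ ranges over its optimal answer sets.
- The *multiplicity* of $P$ is the largest number of optimal answer sets with the same $\chi(S)$. If it is at most 1, then $P$ is *one-to-one*.
- $P$ is *symmetric* if the group of renamings that map $\mathfrak K$ to itself acts on the atoms and rules of $P$. The action must preserve kinds of rules, heads, positive and negative bodies, weights and levels, and it must satisfy $\pi\,\mathtt{ovr}(\delta)=\mathtt{ovr}(\pi\delta)$.

Auxiliary atoms are unrestricted, and $P$ need not be efficiently computable. Symmetry holds whenever one writes $\mathfrak K$ as facts, adds fixed rules that use no ordering of the names, and grounds the result.

The program $PK(\mathfrak K)$ of [1] is built in this way. Lemma 1 of the appendix of [1] states that its rules, without the weak constraints, represent the justified sets one-to-one. Grounded over its input facts and the well-sorted test terms, it has size $O(n^9)$. For instance, the rule (prop-subrc) ranges over an axiom, a context, three individuals and a test term with four arguments. We show that none of these nine factors can be saved.

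**Theorem 1.**

1. *The justified sets of every sCKR of size $n$ are represented by a symmetric one-to-one program of size $O(n^9)$.*
2. *There are sCKRs $\mathfrak K_m$ of size $\Theta(m)$, with two-level hierarchies, such that for all large $m$ every symmetric program representing the justified sets of $\mathfrak K_m$ has*
$$\text{size at least }\binom m9\qquad\text{or}\qquad\text{multiplicity at least }2^{\lfloor m/2592\rfloor/30}.$$
3. *For a bounded number of contexts, both statements hold with 7 in place of 9. The lower bound needs only two contexts and no eval.*

Both hypotheses of the lower bound are necessary. The threshold for the multiplicity is tight up to a logarithmic factor in the exponent.

**Theorem 2.** *The justified sets of every sCKR of size $n$ are represented by a one-to-one program of size $O(n^{8.7})$. They are also represented by a symmetric program of size $O(n^{8.7})$ and multiplicity at most $n!$.*

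A larger saving is possible if the justified sets that are not preferred may be lost.

**Theorem 3.** *The preferred sets of every ranked sCKR of size $n$ are represented by a symmetric one-to-one program of size $O(n^5)$. In the worst case, every program representing them has size $\Omega(n^5)$.*

Thus the correctness statement for CKR-models (Lemma 2 of the appendix of [1]) can be achieved with a program smaller by a factor $n^4$. The statement for justified sets admits no asymptotic saving by a symmetric program. These bounds refer to the total size of $\mathfrak K$. We claim no lower bound for data size, or for programs with disjunction or aggregates.

Test environments come from the translation of ordinary CKRs [2], which was extended to several contextual relations in [3]. A translation without tests is proposed in [4] for the different language $\textit{DL-Lite}_{\mathcal R}$. We know of no earlier lower bound on the size of the sCKR translation.

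Our proof uses the graphs of Cai, Fürer and Immerman [5], and the technique of moving their twist along a robber strategy [6]. Supports are a standard tool for symmetric circuits and linear programs [7,8]. The invariance of unique witnesses is familiar from implicit definability [9]. What we add is an sCKR of linear size that forces all nine parameters, and a transfer argument for optimal answer sets that tolerates exponentially many witnesses.

## 3 Translation rule sets and correctness

Table 2 gives two programs. The program $P_{\rm just}$ is a propositional rendering of the test mechanism of [1,2], included to make the upper bound self-contained. The program $P_{\rm pref}$ has no tests.

In the table, $t$ ranges over all atoms, including $\bot$, and $a[t]$ is a copy of the atom $a$. The clause $B\to h$ ranges over $\mathrm{Hn}(\emptyset)$, and $\delta$ is the exception to which it belongs. If there is no such exception, the literal $\mathtt{not}\ \mathtt{ovr}(\delta)$ and the other rules mentioning $\delta$ are omitted.

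**Table 2.** Ground rules.

| Name | Rule | Program |
|---|---|---|
| (main) | $h\leftarrow B,\ \mathtt{not}\ \mathtt{ovr}(\delta).$ | both |
| (sat) | $\leftarrow\bot.$ | both |
| (test-add) | $t[t].$ | $P_{\rm just}$ |
| (test-prop) | $h[t]\leftarrow B[t],\ \mathtt{not}\ \mathtt{ovr}(\delta).$ | $P_{\rm just}$ |
| (test-fails) | $\mathtt{fails}(t)\leftarrow\mathtt{not}\ \bot[t].$ | $P_{\rm just}$ |
| (ovr) | $\mathtt{ovr}(\delta)\leftarrow B,\ \mathtt{not}\ \mathtt{fails}(h).$ | $P_{\rm just}$ |
| (guess1) | $\mathtt{ovr}(\delta)\leftarrow\mathtt{not}\ \mathtt{keep}(\delta).$ | $P_{\rm pref}$ |
| (guess2) | $\mathtt{keep}(\delta)\leftarrow\mathtt{not}\ \mathtt{ovr}(\delta).$ | $P_{\rm pref}$ |
| (wconst) | $:\sim\ \mathtt{ovr}(\delta).\ [1:l(\delta)+1]$ | $P_{\rm pref}$ |

Both programs are symmetric. The size of $P_{\rm pref}$ is $O(n^5)$. That of $P_{\rm just}$ is $O(n^5\cdot n^4)$, or $O(n^4\cdot n^3)$ for a bounded number of contexts. The next lemma therefore gives the upper bounds in Theorems 1 and 3.

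**Lemma 2.** *$P_{\rm just}$ represents the justified sets one-to-one. For ranked hierarchies, $P_{\rm pref}$ represents the preferred sets one-to-one.*

*Proof.* An answer set $S$ of $P_{\rm just}$ is determined by $\chi=\chi(S)$. Its plain atoms form $M_\chi$. Its atoms $a[t]$ describe the least model of $\mathrm{Hn}(\chi)\cup\{t\}$, and $\mathtt{fails}(t)$ holds iff that model omits $\bot$.

The set determined in this way is an answer set iff $\chi$ is consistent and consists exactly of the exceptions that satisfy the condition in Lemma 1(3). For consistent $\chi$, no $\delta\notin\chi$ satisfies that condition, since for such $\delta$ the inclusion $B\subseteq M_\chi$ implies $h\in M_\chi$. The first claim follows.

The answer sets of $P_{\rm pref}$ correspond one-to-one to the consistent sets, and their cost is the profile. A proper subset has a strictly smaller profile. By Lemma 1, every consistent set of least profile is therefore justified. As justified sets are consistent, the two families have the same members of least profile. ∎

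The last step is the classical observation that lexicographic preference refines preference by inclusion [10]. The answer sets of $P_{\rm pref}$ contain the models $M_\chi$, so instance queries are answered by cautious reasoning as in [1].

## 4 Translation optimality: the lower bounds

### 4.1 The repository

Let $\Omega$ be a set of $m$ individuals. The sCKR $\mathfrak K_m$ has a root context and one child $c_i$ for each $i\in\Omega$. The knowledge base of $c_i$ is $\{\mathit{Id}(i)\}$. The root contains the following axioms, for all $i\in\Omega$:

- (A1) $\mathit{Id}\sqsubseteq L$, $\ L\sqsubseteq\exists U.\{i\}$, $\ L\sqsubseteq\forall U.L$;
- (A2) $\mathrm D(U\sqsubseteq R)$, $\ \mathrm D(U\sqsubseteq\bar R)$, $\ \mathrm{Dis}(R,\bar R)$, for $R\in\{\mathit{Adj},F_i,G_i\}$;
- (A3) $\mathrm D(G_i\sqsubseteq T_i)$;
- (A4) $\mathit{Id}\sqcap\exists U.W_3\sqsubseteq W_1$, $\ \{i\}\sqcap\exists U.\exists T_i.L\sqsubseteq W_2$, $\ \exists T_i.L\sqsubseteq W_3$, $\ L\sqsubseteq\forall T_i.W_4$;
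- (A5) $\exists\mathit{Adj}.W_1\sqcap\dots\sqcap\exists\mathit{Adj}.W_4\sqsubseteq C$, $\ \mathit{eval}(C,c_i)\sqsubseteq C'$;
- (A6) $\{i\}\sqcap C'\sqcap\exists U.(\mathit{Id}\sqcap C')\sqsubseteq\exists J.\{i\}$;
- (A7) $J\circ F_i\circ J\circ F_i\circ J\circ F_i\circ J\circ F_i\sqsubseteq Q$, $\ \{i\}\sqcap\exists Q.\{i\}\sqsubseteq\bot$.

To reach normal form, introduce a fresh name for each nominal and complex subconcept on a left-hand side, and for each prefix of a role chain. Index each fresh name by the expression it abbreviates. The result has size $\Theta(m)$, and $\mathrm{Sym}(\Omega)$ acts on it by renaming. Its role inclusions are acyclic, and disjointness is applied to simple roles only.

Informally, (A2) lets the exceptions choose a graph. An exception to (A3) names four of its vertices, which (A4) marks. Axioms (A5)–(A7) then search for the following pattern around them.

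Let $H=(V,E)$ have the ten vertices $t_1,\dots,t_4,\ g,\ v_1,\dots,v_4,\ f$. All pairs are edges except
$$ft_1,\quad ft_2,\quad ft_3,\quad ft_4,\quad v_1v_3,\quad v_2v_4.$$

Consider a graph $X$ on $\Omega$ with a partial colouring by $V$. A *seed* is a clique $(p,i,x,y)$ with colours $(t_1,t_2,t_3,t_4)$. A *copy of $H$* is a choice of one vertex of each colour such that edges of $H$ become edges of $X$. At $c_p$, give the roles of (A2) these intended extensions:

- $\mathit{Adj}$ is the edge relation of $X$;
- $G_i(x,y)$ holds iff $(p,i,x,y)$ is a seed;
- $F_i(x,y)$ holds iff $(p,i,x,y)$ is a clique with colours $(g,f,v_j,v_{j+1})$ for some $j$, with indices modulo 4.

The set $\chi_X$ overrides $U\sqsubseteq R$ outside the intended extension of $R$, and $U\sqsubseteq\bar R$ inside it. It also contains $(c_p,\,G_i\sqsubseteq T_i,\,(x,y))$ for each seed $(p,i,x,y)$.

The *indices* of an exception are the at most four elements of $\Omega$ that occur in it, including subscripts. Whether an exception lies in $\chi_X$ depends only on the coloured subgraph induced by its indices.

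**Lemma 3.** *$\chi_X$ is justified iff every seed of $X$ extends to a copy of $H$.*

*Proof.* Consider $M_{\chi_X}$. At the root, $\mathit{Id}$, $L$ and all roles are empty. At each child, $L=\Omega$ and $U=\Omega^2$. Each role $R$ of (A2) has its intended extension there, and $\bar R$ is its complement. All $T_i$ are empty, and hence so are $W_j,C,C',J$ and $Q$. Thus $\chi_X$ is consistent.

Removing an exception to (A2) violates a disjointness axiom. Now remove the exception for a seed $(p,i,x,y)$. This derives $T_i(x,y)$ at $c_p$, where $W_1,\dots,W_4$ become $\{p\},\{i\},\{x\},\{y\}$. Hence $C$ at $c_p$, and $C'$ in every context, become the common neighbourhood $N$ of the seed.

At $c_q$, the role $J$ is the identity on $N$ if $q\in N$, and is empty otherwise. It remains empty at the root. So $\bot$ is derived iff, for some $q\in N$ and some $i'$, there is a closed $F_{i'}$-walk of length four at $c_q$ inside $N$.

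Such a walk visits the colours $v_1,\dots,v_4$ in cyclic order, while $q$ and $i'$ have colours $g$ and $f$. The adjacencies required by the seed, by $N$ and by $F_{i'}$ are exactly the edges of $H$. Lemma 1(2) gives the claim. ∎

The lower bound of Theorem 3 uses only the hierarchy, its children and (A1). Add $\mathrm D(U\circ U\sqsubseteq T_i)$ and $\exists T_i.L\sqsubseteq\bot$ to the root, for all $i$. The only consistent set then contains all $m^5$ exceptions, and each of their $\mathtt{ovr}$ atoms must be the head of a rule.

### 4.2 Two graphs and an invariant answer set

Let $E(v)$ be the set of edges of $H$ at $v$, and put
$$D=\{(v,a)\mid v\in V,\ a\in\mathbb F_2^{E(v)}\}.$$
The vertex $g$ has degree 9, $f$ has degree 5, and the others have degree 8. So $|E|=39$ and $|D|=2592$.

Let $k=\lfloor m/2592\rfloor$ and identify $[k]\times D$ with a subset of $\Omega$. The element $(\ell,v,a)$ lies in *block* $\ell$ and has colour $v$. The remaining elements of $\Omega$ are uncoloured and isolated.

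Put $\Gamma=\mathbb F_2^E$. For $z\in\Gamma$, let $\partial z\in\mathbb F_2^V$ record the parity of $z$ on each $E(v)$. A path from $r$ to $r'$ thus has boundary $e_r+e_{r'}$, where $e_r$ is the unit vector at $r$. The cycle space $Z=\ker\partial$ has dimension $39-10+1=30$. To *shift* block $\ell$ by $z$ is to map each $(\ell,v,a)$ to $(\ell,v,a+z|_{E(v)})$.

In the graph $X_0$, an element $(\ell,v,a)$ is *active* if $a$ has even weight. Two active elements $(\ell,v,a)$ and $(\ell,w,a')$ of one block are adjacent if $vw\in E$ and $a_{vw}=a'_{vw}$. There are no other edges.

For nonempty $I\subseteq[k]$ and $r\in V$, define $X_r^I$ in the same way, but require odd weight when $\ell\in I$ and $v=r$.

**Lemma 4.** *$\chi_{X_0}$ is justified, and $\chi_{X_f^I}$ is not.*

*Proof.* A seed of $X_0$ assigns bits to the edges that meet $t_1,\dots,t_4$, with even parity at these four vertices. Extend this assignment by zeros to $z\in\Gamma$. Then $\partial z$ marks an even number of vertices of the connected graph $H-\{t_1,\dots,t_4\}$. Pair them up by paths in that graph and add the paths to $z$. The result lies in $Z$, and its restrictions to the sets $E(v)$ form a copy of $H$ that extends the seed.

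In $X_f^I$, the zero vectors of colours $t_1,\dots,t_4$ in a block $\ell\in I$ form a seed. A copy of $H$ extending it would lie in that block and define some $z$ with $\partial z=e_f$. This is impossible, since boundaries have even weight. Now apply Lemma 3. ∎

Suppose, for a contradiction, that a symmetric program $P$ represents the justified sets of $\mathfrak K_m$ with size less than $\binom m9$ and multiplicity less than $2^{k/30}$. Fix an optimal answer set $S$ with $\chi(S)=\chi_{X_0}$.

**Lemma 5.** *There is a nonempty $I\subseteq[k]$ such that, for every $z\in Z$, shifting all blocks in $I$ by $z$ leaves $S$ unchanged.*

*Proof.* The group $Z^k$ acts on $\Omega$ by shifting the blocks independently. It preserves $X_0$ and the colours. It therefore permutes the optimal answer sets whose exceptions are $\chi_{X_0}$.

The stabiliser $\Sigma$ of $S$ is a subspace of $Z^k$. If its codimension is $d$, the orbit of $S$ has $2^d$ elements, so $30d<k$. Consider the linear map
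$$\mathbb F_2^k\to\mathrm{Hom}(Z,\,Z^k/\Sigma),\qquad u\mapsto\big(z\mapsto(u_1z,\dots,u_kz)+\Sigma\big).$$
Its target has dimension $30d$, so its kernel contains some $u\ne0$. Take $I=\{\ell\mid u_\ell=1\}$. ∎

Fix this $I$ and write $X_r$ for $X_r^I$. From now on, $z\in\Gamma$ acts on $\Omega$, and hence on $P$, by shifting all blocks in $I$. Then:

- $S$ is invariant under $Z$;
- every $z\in\Gamma$ preserves colours, and is an even permutation because all degrees in $H$ are at least 2;
- if $\partial z=e_f+e_r$, then $z$ maps $X_f$ onto $X_r$.

### 4.3 Supports

The *objects* of $P$ are its rules, its atoms and all atoms $\mathtt{ovr}(\delta)$. An *incidence* is an occurrence of an atom in a rule. Its *type* is head, positive or negative. Under $\mathrm{Sym}(\Omega)$, every object and every incidence has an orbit of fewer than $\binom m9$ elements.

We use the following consequence of [11, Theorem 5.2B].

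> For fixed $j$ and sufficiently large $m$, every subgroup of $\mathrm{Sym}(\Omega)$ of index less than $\binom mj$ contains $\mathrm{Alt}(\Omega\setminus Y)$ for some $Y$ with $|Y|<j$.

Thus each object or incidence $o$ has a *support*: a set $Y$ with $|Y|\le8$ such that $\mathrm{Alt}(\Omega\setminus Y)$ fixes $o$. Alternating groups on two overlapping sets of size at least three generate the alternating group on their union. Hence supports are closed under intersection, and $o$ has a least support $\mathrm{sp}(o)$.

We have $\mathrm{sp}(\pi o)=\pi\,\mathrm{sp}(o)$. The least support of an incidence contains those of its rule and its atom. Also, $\mathrm{sp}(\mathtt{ovr}(\delta))$ contains all indices of $\delta$, since a 3-cycle that moves an index changes $\delta$.

Let $V_o$ be the set of colours that do not occur in $\mathrm{sp}(o)$. It has at least two elements. Order $V$ with $f$ last, and let $\beta(o)$ be the component of $H[V_o]$ that contains the first element of $V_o$. Since $\Gamma$ preserves colours, $\beta(zo)=\beta(o)$ for all $z\in\Gamma$.

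**Lemma 6.** *If $V_{o'}\subseteq V_o$, then $\beta(o')\subseteq\beta(o)$.*

*Proof.* This is clear if $H[V_o]$ is connected or $|V_o|=2$. Otherwise the complement of $H[V_o]$ is connected and has at least three vertices. The complement of $H$ consists of a star with centre $f$, two separate edges and an isolated vertex. Hence $V_o$ consists of $f$ and some of the $t_j$. It follows that
$$\beta(o')=V_{o'}\setminus\{f\}\subseteq V_o\setminus\{f\}=\beta(o).\qquad∎$$

For objects $o$ and $o^*$, define
$$o\sim o^*\quad\text{iff}\quad o^*=zo\ \text{ for some }z\in\Gamma\text{ with }\partial z=e_f+e_r\text{ and }r\in\beta(o).$$
Intuitively, $z$ moves the parity defect of $X_f$ to a colour on which $o$ does not depend.

**Lemma 7.**

1. *For each object $o$, the set $\{o^*\mid o\sim o^*\}$ is a single $Z$-orbit.*
2. *Let $o\sim o^*$ and fix a type of incidence. For every $u$ incident with $o$, there is a $u^*$ incident with $o^*$ such that $u\sim u^*$. For every $u^*$ incident with $o^*$, there is a $u$ incident with $o$ such that $u\sim u^*$.*

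*Proof.* (1) The set is nonempty because $H$ is connected, and it is closed under $Z$. Let $z,z'$ be as in the definition, with vertices $r,r'\in\beta(o)$. Let $w\in\Gamma$ be a path from $r$ to $r'$ inside $\beta(o)$. Then $w$ is an even permutation that fixes $\mathrm{sp}(o)$ pointwise, so $wo=o$. Hence $z'o=(z'+w+z)(zo)$, and $z'+w+z\in Z$.

(2) Let $\iota$ be an incidence between $o$ and $u$. Choose $r\in\beta(\iota)$ and $z$ with $\partial z=e_f+e_r$. By Lemma 6, $r\in\beta(o)\cap\beta(u)$. By (1), $o^*=(\gamma+z)o$ for some $\gamma\in Z$. Then $u^*=(\gamma+z)u$ is as required.

Conversely, let $\iota^*$ be an incidence between $o^*$ and $u^*$. Choose $r\in\beta(\iota^*)$ and $z$ with $\partial z=e_f+e_r$. Since $r\in\beta(o^*)=\beta(o)$, we again have $o^*=(\gamma+z)o$ for some $\gamma\in Z$. The element $\gamma+z$ is its own inverse, so $u=(\gamma+z)u^*$ is incident with $o$. Finally $r\in\beta(u^*)=\beta(u)$, so $u\sim u^*$. ∎

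### 4.4 Transfer of the answer set

*Proof of Theorem 1(2).* By Lemma 7(1) and the $Z$-invariance of $S$, there is a unique set $S'$ of atoms such that
$$p\sim p^*\quad\Longrightarrow\quad(p\in S'\iff p^*\in S).\tag{$*$}$$
We show that $S'$ is an optimal answer set with $\chi(S')=\chi_{X_f}$. This contradicts Lemma 4.

**Stability.** Let $S_j$ and $S'_j$ be the sets of atoms derived in $j$ rounds from the reducts of $P$ with respect to $S$ and $S'$. We prove by induction that $(*)$ holds for $S'_j$ and $S_j$. Both sets are empty for $j=0$.

Suppose $\rho\sim\rho^*$ are rules. By Lemma 7(2) and $(*)$, the negative body of $\rho$ avoids $S'$ iff that of $\rho^*$ avoids $S$. By Lemma 7(2) and the induction hypothesis, the positive body of $\rho$ lies in $S'_j$ iff that of $\rho^*$ lies in $S_j$.

Now let $p\sim p^*$. By Lemma 7(2), every rule with head $p$ is related to a rule with head $p^*$, and conversely. Hence $p\in S'_{j+1}$ iff $p^*\in S_{j+1}$, which completes the induction. Since $\bigcup_jS_j=S$, we obtain $\bigcup_jS'_j=S'$.

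**Constraints and cost.** If $\rho\sim\rho^*$, the body of $\rho$ holds in $S'$ iff the body of $\rho^*$ holds in $S$. So $S'$ satisfies all constraints and is an answer set.

On a $\Gamma$-orbit of weak constraints, the weight, the level and $\beta$ are constant. A single $z$ therefore gives a bijection $\rho\mapsto z\rho$ of the orbit with $\rho\sim z\rho$. Thus $S'$ and $S$ violate equally many weak constraints in each orbit, and $S'$ is optimal.

**Exceptions.** Given $\delta$, choose $r\in\beta(\mathtt{ovr}(\delta))$ and $z$ with $\partial z=e_f+e_r$. No index of $z\delta$ has colour $r$, and $X_0$ and $X_r$ agree outside that colour. Therefore
$$\mathtt{ovr}(\delta)\in S'\iff z\delta\in\chi_{X_0}\iff z\delta\in\chi_{X_r}\iff\delta\in\chi_{X_f}.\qquad∎$$

### 4.5 Bounded hierarchies

*Proof of the lower bound in Theorem 1(3).* Give the root a single child, with knowledge base $\{L(i)\mid i\in\Omega\}$. Keep the axioms of (A1)–(A4) that do not mention $\mathit{Id}$, and keep (A7). Replace (A5) and (A6) by
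$$\exists\mathit{Adj}.W_2\sqcap\exists\mathit{Adj}.W_3\sqcap\exists\mathit{Adj}.W_4\sqsubseteq C,\qquad\{i\}\sqcap C\sqsubseteq\exists J.\{i\}.$$
Seeds are now cliques $(i,x,y)$ with colours $(t_2,t_3,t_4)$, and $F_i(x,y)$ describes the cliques $(i,x,y)$ with colours $(f,v_j,v_{j+1})$. Lemma 3 then holds for the eight-vertex graph $H'=H-\{t_1,g\}$.

The properties of $H$ used afterwards also hold for $H'$. It is connected, and it stays connected when $t_2,t_3,t_4$ are removed. Its degrees are at least 2, and its complement is a star with centre $f$ together with two separate edges. Its set $D$ and its cycle space are smaller than before.

A program of size less than $\binom m7$ has supports of size at most 6, so again $|V_o|\ge2$. Sections 4.2–4.4 now apply with the same $k$. ∎

## 5 Smaller translations with an ordering

To prove Theorem 2, we verify justification with a unique certificate and fast matrix products. Subcubic certificates for the related problem of context-free reachability appear in [12]. Here we also need uniqueness, and we must handle overridden instances of role chains.

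We use the theorem of Duan and Pettie [13]: for two $n\times n$ matrices over a linear order, the product $\big(\min_y\max(A_{xy},B_{yz})\big)_{x,z}$ can be computed deterministically in time $O(n^{2.688})$.

**Lemma 8.** *There is a deterministic RAM with $O(\log n)$-bit words that runs in time $O(n^{8.69})$ on input $(\mathfrak K,\chi,w)$. It accepts exactly one $w$ if $\chi$ is justified, and none otherwise.*

*Proof.* Compute $M=M_\chi$ by unit propagation in time $O(n^5)$. Reject if $\bot\in M$, or if some $\delta\in\chi$ has no clause with body in $M$. This is correct by Lemma 1.

For each atom $t$, consider the following equations over $\mathbb N\cup\{\infty\}$, where $\min\emptyset=\infty$:
$$\mathrm{rk}_t(a)=\begin{cases}0&\text{if }a\in M,\\ 1&\text{if }a=t\notin M,\\ 1+\min\limits_{(B\to a)\in\mathrm{Hn}(\chi)}\ \max\limits_{b\in B}\ \mathrm{rk}_t(b)&\text{otherwise.}\end{cases}$$
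The atoms of rank at most $j$ determine those of rank at most $j+1$, so there is exactly one solution. Its finite values are at most the number of atoms. The atoms of finite rank form the least model of $\mathrm{Hn}(\chi)\cup\{t\}$.

The certificate $w$ lists all $O(n^8)$ ranks in a fixed format. Once the equations are verified, condition (3) of Lemma 1 can be read off from the values $\mathrm{rk}_h(\bot)$.

Fix $t$. Apart from role chains and at-most restrictions there are $O(n^4)$ clauses, which we scan directly. For the two remaining kinds, consider a clause whose head is outside $M$. If it is overridden, its body lies in $M$ by the initial check. If it is not overridden, its body does not lie in $M$, because $M$ is a model. So it belongs to $\mathrm{Hn}(\chi)$ exactly when some body atom has positive rank.

Each of the $O(n^2)$ pairs of a context and such an axiom is handled as follows.

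- For $R\circ S\sqsubseteq T$, compute two min-max products of the rank matrices of $R$ and $S$. In the first, replace the zeros of the left factor by $\infty$. In the second, replace those of the right factor. Take the entrywise minimum of the two results.
- For $A\sqsubseteq{\leqslant}1R.\top$ and each $x$, delete one smallest entry from the list $(\mathrm{rk}_t(R(x,y)))_y$. Take the least positive value of $\max(\mathrm{rk}_t(A(x)),s)$ over the remaining entries $s$.

The total time is $O(n^4\cdot n^2\cdot n^{2.688})$. ∎

*Proof of Theorem 2.* Number the $n$ names and axioms of $\mathfrak K$. We turn the machine of Lemma 8 into a circuit by the usual sorting simulation (cf. [14]).

Additional input bits list the registers and the memory access at every step. Circuits of polylogarithmic size check each transition. A sorting network orders the accesses by address and time, so that each read can be compared with the preceding write or the initial contents. Only the true computation passes these checks. The circuit depends only on $n$ and has size $O(n^{8.7})$.

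Guess $\chi$ by (guess1) and (guess2), and guess the certificate and the additional bits in the same way. Define the gates by stratified rules and require acceptance by a constraint.

It remains to supply the numbered input. Let the atom $\mathtt{num}(x,j)$ say that the name or axiom $x$ has number $j$. The sCKR is described by unary and binary relations on its names and axioms, which $O(n^4)$ rules translate into numbers. An exception has at most five components. Replacing them by their numbers one at a time takes $O(n^6)$ rules.

If $\mathtt{num}$ is given by facts, each justified set has exactly one answer set. Alternatively, guess $\mathtt{num}$ and force it to be a bijection by constraints of total size $O(n^3)$. Each justified set then has exactly $n!$ answer sets. This second program is symmetric: a renaming acts on the names and axioms, and fixes all numbers and circuit atoms. ∎
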